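\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Retr}{\mathrm{Retr}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Complexity Proof for Riemannian Stochastic Proximal Gradient Methods over the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R-ProxSPB is a variance-reduced proximal method for nonsmooth optimization over the Stiefel manifold. Wang, Ma and Xue showed that it reaches an $\epsilon$-stationary point with $\cO(n+\sqrt n\,\epsilon^{-2})$ oracle calls for a sum of $n$ functions, and with $\cO(\epsilon^{-3})$ calls for an expectation. We give a short, self-contained proof of this theorem, for the same algorithm, step size rule and stationarity measure. The proof views the computed direction as a near-minimizer of the subproblem with the exact gradient. This puts the stationarity measure directly into the descent inequality, and a single summation finishes the argument. No subgradients, perturbation bound for the proximal step, exponential map or parallel transport are needed. The same inequality also yields the $\cO(\epsilon^{-4})$ bound for R-ProxSGD.
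\end{abstract}

\noindent\textbf{Keywords:} Riemannian Optimization, Manifold Proximal Gradient Method, Variance Reduction, Oracle Complexity

\section{Introduction}

Let $\M=\mathrm{St}(d,r)=\{X\in\R^{d\times r}\mid X^\top X=I_r\}$ be the Stiefel manifold. This paper concerns the problem
\begin{equation}\label{prob}
\min_{X\in\M}\ F(X):=f(X)+h(X),
\end{equation}
in which $h$ is convex on $\R^{d\times r}$ and the smooth part $f$ is an average of losses:
\begin{itemize}
\item Online case: $f(X)=\E_\pi[f(X;\pi)]$ for a random variable $\pi$.
\item Finite-sum case: $f(X)=\frac1n\sum_{i=1}^n f_i(X)$.
\end{itemize}
A standard example is sparse PCA, where $f$ is a reconstruction error and $h=\mu\|\cdot\|_1$.

\citet{WMX} introduced two algorithms for \eqref{prob}, R-ProxSGD and R-ProxSPB. Their main result, Theorem~15 of their paper, concerns the second. It bounds the number of incremental first-order oracle (IFO) calls by $\cO(n+\sqrt n\,\epsilon^{-2})$ in the finite-sum case and by $\cO(\epsilon^{-3})$ in the online case. Our purpose is to prove this result more simply.

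\subsection{Related Works}

Both algorithms are stochastic versions of ManPG \citep{ManPG}. The gradient estimator in R-ProxSPB comes from SARAH \citep{SARAH}, SPIDER \citep{SPIDER} and SpiderBoost \citep{SPB}. It was carried to manifolds by \citet{Kasai}, \citet{RSPIDER} and \citet{Zhou}.

The proof of \citet{WMX} has two stages. The first bounds the computed directions $\zeta_t$, epoch by epoch. Stationarity, however, is measured by the direction $\xi_t$ that the exact gradient would have produced. The second stage therefore compares $\xi_t$ with $\zeta_t$ through their optimality conditions, and bounds the gradient error again. Four lemmas on retractions, vector transports and the estimator are quoted from \citet{Kasai} and \citet{Zhou}.

The closest later analysis known to us is that of \citet{NaZhang}. It obtains the finite-sum bound on compact submanifolds, with projection as the transport. It also allows momentum and inexact subproblems, and proceeds through an abstract error-dissipation condition. It does not treat the online case. \citet{Deng} obtain $\cO(\epsilon^{-3})$ in the online case for a different algorithm, based on smoothing.

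Our argument follows a Euclidean line of work. \citet{Reddi} and \citet{LiLi18} compare a stochastic proximal step with the exact one inside the descent inequality. \citet{LiLi22} simplify this analysis and apply it to the SARAH estimator. For smooth problems, the analysis of PAGE \citep[Lemma~2]{PAGE} keeps both the true gradient and the step length in the descent inequality, and uses the latter to absorb the variance. \citet{RPAGE} extend PAGE to smooth problems on manifolds.

\subsection{Our Contributions}

Table~\ref{tab} compares our proof with the original one. The differences are as follows.
\begin{enumerate}[label=(\roman*)]
\item We remove the second stage. If the gradient error is $e_t$, then $\zeta_t$ solves the exact subproblem up to $\frac\gamma2\|e_t\|^2$ in value, where $\gamma$ is the proximal parameter. This gives a descent inequality containing both $\|\xi_t\|^2$ and $\|\zeta_t\|^2$ (Lemma~\ref{lem:step}). After one summation the terms in $\zeta_t$ absorb the accumulated variance, so they never have to be estimated. The finite-sum and online cases are handled together.
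\item We prove the estimates that were previously quoted. Transported gradients are compared in the ambient space (Lemma~\ref{lem:transport}), which avoids the exponential map, parallel transport and the inverse retraction.
\item We obtain an explicit bound for a range of step sizes that includes the original choice. The transport only has to be nonexpansive, and $\M$ may be any compact embedded submanifold.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{WMX} & This paper\\
\midrule
Decrease of $F$ & Lemmas 19 (quoted), 23, 26, 29 & Lemmas \ref{lem:growth}, \ref{lem:step}\\
Passing from $\zeta_t$ to $\xi_t$ & Lemma 27, second error estimate & not needed\\
Transported gradients & Lemmas 20, 21 (quoted) & Lemma \ref{lem:transport}\\
Error of the estimator & Lemma 22 (quoted) & Lemma \ref{lem:error}\\
Summation & by epochs, then for each case & once\\
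\bottomrule
\end{tabular}
\caption{The two proofs of the complexity theorem for R-ProxSPB.}\label{tab}
\end{table}

\begin{remark}
Several ingredients are borrowed. Lemma~\ref{lem:step} is a nonsmooth Riemannian form of the PAGE lemma, and reduces to it in Euclidean space when $h=0$ and $\eta=1$. The comparison with the exact step goes back to \citet{Reddi}. We make that comparison inside the tangent subproblem, so that $F$ is never evaluated at the exact step. The treatment of the retraction is that of ManPG, and Lemma~\ref{lem:error} is the usual SARAH/SPIDER recursion. For the projection transport, an estimate like Lemma~\ref{lem:transport} is stated by \citet[Lemma~2.5]{NaZhang}.
\end{remark}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:methods} recalls the algorithms and states the theorems, and Section~\ref{sec:concl} concludes. All proofs are in the appendix. The main theorem uses Appendices~\ref{app:aux}, \ref{app:step}, \ref{app:error} and \ref{app:spb} only.

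\section{Preliminaries}\label{sec:prelim}

Matrices carry the Frobenius inner product and norm, and linear maps carry the operator norm. Let $P_X$ be the orthogonal projection onto the tangent space $\T_X\M$. In both cases of \eqref{prob}, $f_i$ denotes a sampled loss and $\E_i$ the expectation over the sample, so that $\E_i\nabla f_i=\nabla f$. The Riemannian gradients are
\[
g_i(X)=P_X\nabla f_i(X),\qquad g(X)=P_X\nabla f(X),\qquad g_\cS(X)=\frac1{|\cS|}\sum_{i\in\cS}g_i(X).
\]
A mini-batch $\cS$ consists of fresh independent samples, so averaging over it divides the variance by $|\cS|$. Sampling a finite sum without replacement only lowers the variance and is also allowed. We put $\Delta_0=F(X_0)-\min_\M F$, where $X_0$ is the initial point.

\begin{definition}[see \citealp{AMS}]
A \emph{retraction} is a smooth map $(X,u)\mapsto\Retr_X(u)$ from $\T\M$ to $\M$ with $\Retr_X(0)=X$ and $D\Retr_X(0)=\mathrm{Id}$. A \emph{vector transport} is a family of linear maps $\Gamma_{X,u}:\T_X\M\to\T_{\Retr_X(u)}\M$, smooth in $(X,u)\in\T\M$, with $\Gamma_{X,0}=\mathrm{Id}$.
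\end{definition}

\begin{assumption}\label{ass:geom}
There are constants $M_1,M_2$ such that, for all $(X,u)\in\T\M$,
\[
\|\Retr_X(u)-X\|\le M_1\|u\|,\qquad \|\Retr_X(u)-X-u\|\le M_2\|u\|^2,\qquad \|\Gamma_{X,u}\|\le1.
\]
\end{assumption}

\begin{assumption}\label{ass:f}
The functions $f$ and $f_i$ are twice continuously differentiable. The retraction curves joining consecutive iterates lie in a set $\U\subseteq\M$, which may be all of $\M$. For $X\in\U$,
\[
\|\nabla f_i(X)\|\le G,\qquad \|\nabla^2f_i(X)\|\le L_H,\qquad \E_i\|\nabla f_i(X)-\nabla f(X)\|^2\le\sigma^2 .
\]
Moreover, $\frac{d^2}{d\tau^2}f(\Retr_X(\tau u))\le L_R\|u\|^2$ along every retraction curve in $\U$, where $L_R>0$.
\end{assumption}

\begin{assumption}\label{ass:h}
On $\R^{d\times r}$, the function $h$ is convex and has Lipschitz constant $L_h$.
\end{assumption}

These assumptions are in force throughout, and we write $\tilde L=L_R/2+L_hM_2$.

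\begin{remark}\label{rem:ass}
The assumptions are taken from Assumptions~4--8 of \citet{WMX}, in the form in which their proof uses them. That proof needs the bound $L_R$ along the whole retraction curve, and it applies the Lipschitz bound for $h$ at points off the manifold. We drop the invertibility of the retraction and its comparison with the exponential map, and we do not require the transport to be isometric. Their step size involves a constant $c_E$ satisfying $\|\Retr_X^{-1}(Y)\|\le c_E\|u\|$ for $Y=\Retr_X(u)$. Since $\Retr_X^{-1}(Y)=u$, we have $c_E\ge1$, and this is all we use about $c_E$.
\end{remark}

\begin{definition}
One \emph{IFO call} returns the value and the gradient of one loss $f_i$ at one point.
\end{definition}

\section{Riemannian Stochastic Proximal Gradient Methods}\label{sec:methods}

\subsection{The Main Framework}

Fix $\gamma,\eta>0$. At iteration $t=0,\dots,T-1$, both algorithms form an estimate $V_t$ of $g(X_t)$ and set
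\begin{equation}\label{update}
\zeta_t=\argmin_{u\in\T_{X_t}\M}\Big\{\langle V_t,u\rangle+\frac1{2\gamma}\|u\|^2+h(X_t+u)\Big\},\qquad X_{t+1}=\Retr_{X_t}(\eta\zeta_t).
\end{equation}
They return $X_\nu$, with $\nu$ uniform on $\{1,\dots,T\}$ and independent of the run. We write $e_t=V_t-g(X_t)$ for the gradient error.

\begin{definition}[\citealp{WMX}]
Let $\xi_t$ be the minimizer in \eqref{update} when $V_t$ is replaced by $\nabla f(X_t)$, or equivalently by $g(X_t)$. Put
\[
\cG(X_t)=\big(X_t-\Retr_{X_t}(\xi_t)\big)/\gamma .
\]
The output is an \emph{$\epsilon$-stochastic stationary point} if $\E\|\cG(X_\nu)\|\le\epsilon$.
\end{definition}

By Jensen's inequality it suffices to show $\E\|\cG(X_\nu)\|^2\le\epsilon^2$. Assumption~\ref{ass:geom} gives
\begin{equation}\label{measure}
\E\|\cG(X_\nu)\|^2\le\frac{M_1^2}{\gamma^2T}\sum_{t=0}^{T}\E\|\xi_t\|^2 .
\end{equation}
In the complexity statements we take $0<\epsilon\le1$.

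\subsection{R-ProxSGD: The Mini-Batch Estimator}

R-ProxSGD uses $V_t=g_{\cS_t}(X_t)$ with a mini-batch of size $s$. The following result contains Theorem~13 of \citet{WMX}.

\begin{theorem}\label{thm:sgd}
Let $0<\eta\le1$ and $a:=\tilde L\gamma\eta<1$. The second condition holds, in particular, for $\gamma=2\eta/(2\tilde L\eta^2+\eta+1)$. Then R-ProxSGD satisfies
\[
\E\|\cG(X_\nu)\|^2\le M_1^2\Big(\frac{2\Delta_0}{(1-a)\gamma\eta T}+\frac{8\sigma^2}{(1-a)^2s}\Big).
\]
Hence $T$ and $s$ of order $\epsilon^{-2}$ give an $\epsilon$-stochastic stationary point with $\cO(\epsilon^{-4})$ IFO calls.
\end{theorem}

\subsection{R-ProxSPB: The Recursive Estimator}

Fix positive integers $q$ and $s$, and write $\Gamma_t=\Gamma_{X_t,\eta\zeta_t}$ for the transport from $X_t$ to $X_{t+1}$. R-ProxSPB uses
\begin{equation}\label{estimator}
V_t=\begin{cases}
g_{\cS_t}(X_t),\quad |\cS_t|=s, & \text{if } q\mid t,\\[2pt]
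g_{\cS_t}(X_t)-\Gamma_{t-1}\big(g_{\cS_t}(X_{t-1})-V_{t-1}\big),\quad |\cS_t|=q, & \text{otherwise.}
\end{cases}
\end{equation}
In the finite-sum case the first line uses all $s=n$ summands. Thus, whenever $q\mid t$,
\begin{equation}\label{delta}
\E\|e_t\|^2\le\delta^2,\qquad\text{where }\ \delta^2:=\begin{cases}0&\text{in the finite-sum case,}\\ \sigma^2/s&\text{in the online case.}\end{cases}
\end{equation}

The step size depends on a Lipschitz constant for the transported gradients. Call $\Theta>0$ \emph{admissible} if, at every iteration,
\begin{equation}\label{theta}
\E_i\|D_{t,i}\|^2\le2\Theta^2\|\eta\zeta_t\|^2,\qquad\text{where } D_{t,i}:=g_i(X_{t+1})-\Gamma_tg_i(X_t).
\end{equation}
The original theorem leaves $\Theta$ to be specified in its proof, where it is introduced through an inequality of this form \citep[Lemma~21]{WMX}. We show in Lemma~\ref{lem:transport} that
\[
\Theta_0:=\max\{1,\kappa(L_H+G)\}
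\]
is always admissible, with $\kappa$ depending only on $\M$, $\Retr$ and $\Gamma$. We can now state the main theorem.

\begin{theorem}\label{thm:spb}
Run R-ProxSPB with $\Theta=\Theta_0$ and
\begin{equation}\label{original}
\gamma=\frac25,\qquad \eta=\min\Big\{\frac1{2\tilde L},\ \frac1{\sqrt{2c_E\Theta^2}}\Big\},
\end{equation}
or, more generally, with any admissible $\Theta$ and any $\gamma,\eta>0$ such that
\begin{equation}\label{range}
\eta\le1,\qquad 2\tilde L\gamma\eta+2\Theta^2\gamma^2\eta^2\le1.
\end{equation}
Then, for all $q,T\ge1$,
\begin{equation}\label{main}
\E\|\cG(X_\nu)\|^2\le2M_1^2\Big(\frac{\Delta_0}{\gamma\eta T}+\delta^2\Big).
\end{equation}
Consequently, $T=1+\lfloor4M_1^2\Delta_0/(\gamma\eta\epsilon^2)\rfloor=\cO(\epsilon^{-2})$ iterations give an $\epsilon$-stochastic stationary point in each of the following settings.
\begin{enumerate}[label=(\roman*)]
\item Finite-sum case, with $s=n$ and $q=\lceil\sqrt n\,\rceil$. The IFO complexity is $\cO(n+\sqrt n\,\epsilon^{-2})$.
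\item Online case, with $s=1+\lfloor4M_1^2\sigma^2/\epsilon^2\rfloor$ and $q$ of order $\epsilon^{-1}$. The IFO complexity is $\cO(\epsilon^{-3})$.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{WMX} write \eqref{estimator} with Euclidean gradients. Since a vector transport acts on tangent vectors, we read them as Riemannian gradients, as in \citet{Kasai} and \citet{Zhou}. One could instead keep the Euclidean gradients and extend $\Gamma_{X,u}$ to a smooth family of nonexpansive linear maps of $\R^{d\times r}$ with $\Gamma_{X,0}=\mathrm{Id}$. Our proof covers that reading too, with every $P_X$ replaced by the identity.
\end{remark}

\begin{remark}
The rule \eqref{original} satisfies the second condition in \eqref{range} for every $\Theta$. It is therefore covered for every admissible $\Theta$ for which it gives $\eta\le1$. The original proof also needs $\eta\le1$ \citep[proof of Lemma~23]{WMX}, and some such restriction is unavoidable.

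To see this, take the circle $\mathrm{St}(2,1)$ with the exponential retraction, $f_i=0$ and $h(X)=|X_2|/4$. With $M_2=1/2$, $L_h=L_R=1/4$ and $\Theta$ small, \eqref{original} gives $\eta=2$. Let $\omega\in(0,1/10)$ solve $10\omega=\cos\omega$. At $X=(\cos\omega,\sin\omega)^\top$ the subproblem is $\min_z\frac54z^2+\frac14|\sin\omega+z\cos\omega|$, and its solution is $z=-\omega$. The iterates then alternate between the angles $\pm\omega$, and $\|\cG(X_t)\|=5\sin(\omega/2)$ for all $t$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The complexity of R-ProxSPB follows from adding two inequalities. A deterministic one charges the exact and the computed directions to the decrease of $F$ and to the gradient error. A probabilistic one charges the growth of the gradient error back to the computed directions. Neither uses any property of the Stiefel manifold other than its being a compact embedded submanifold.

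\appendix

\section{Auxiliary Facts}\label{app:aux}

The output may be $X_T$, so in the analysis we let the algorithm also perform iteration $t=T$. All expectations below are finite. Indeed, $\|V_t\|\le2qG$ by \eqref{estimator}, with $q=1$ for R-ProxSGD. Comparing $\zeta_t$ with $u=0$ in \eqref{update} then gives $\|\zeta_t\|\le2\gamma(2qG+L_h)$, and the same bound holds for $\xi_t$.

We use one standard property of strongly convex functions.

\begin{lemma}\label{lem:growth}
If $u^*$ minimizes a $(1/\gamma)$-strongly convex function $\phi$ on a Euclidean space, then $\phi(u^*)\le\phi(u)-\frac1{2\gamma}\|u-u^*\|^2$ for every $u$.
\end{lemma}

\begin{proof}
For $0<\tau<1$,
\[
\phi(u^*)\le\phi\big((1-\tau)u^*+\tau u\big)\le(1-\tau)\phi(u^*)+\tau\phi(u)-\frac{\tau(1-\tau)}{2\gamma}\|u-u^*\|^2 .
\]
Subtract $(1-\tau)\phi(u^*)$, divide by $\tau$, and let $\tau\to0$.
\end{proof}

\section{Necessary Lemma for Proving Theorems \ref{thm:sgd} and \ref{thm:spb}}\label{app:step}

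The next lemma is deterministic and holds for any choice of $V_t$.

\begin{lemma}\label{lem:step}
If $0<\eta\le1$, the update \eqref{update} satisfies
\begin{equation}\label{step}
\|\xi_t\|^2+(1-2\tilde L\gamma\eta)\|\zeta_t\|^2\le\frac{2\gamma}{\eta}\big(F(X_t)-F(X_{t+1})\big)+\gamma^2\|e_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Omit the index $t$, and consider the exact model on $\T_X\M$,
\[
m(u)=\langle g(X),u\rangle+\frac1{2\gamma}\|u\|^2+h(X+u)-h(X).
\]
Then $\xi$ minimizes $m$, $\zeta$ minimizes $m+\langle e,\cdot\rangle$, and $m(0)=0$. Apply Lemma~\ref{lem:growth} first to $m+\langle e,\cdot\rangle$ with $u=\xi$, and then to $m$ with $u=0$. With Young's inequality in the second step, this gives
\begin{equation}\label{model}
m(\zeta)\le m(\xi)+\langle e,\xi-\zeta\rangle-\frac1{2\gamma}\|\xi-\zeta\|^2\le-\frac1{2\gamma}\|\xi\|^2+\frac\gamma2\|e\|^2 .
\end{equation}
Next use Taylor's theorem for $f$ along the retraction curve. For $h$, use its Lipschitz bound with Assumption~\ref{ass:geom}, and then its convexity with $\eta\le1$:
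\begin{align*}
f(X_{t+1})-f(X)&\le\eta\langle g(X),\zeta\rangle+\tfrac12L_R\eta^2\|\zeta\|^2,\\
h(X_{t+1})-h(X)&\le h(X+\eta\zeta)-h(X)+L_hM_2\eta^2\|\zeta\|^2\\
&\le\eta\big(h(X+\zeta)-h(X)\big)+L_hM_2\eta^2\|\zeta\|^2 .
\end{align*}
The sum of these two bounds is
\[
F(X_{t+1})-F(X)\le\eta\,m(\zeta)-\frac\eta{2\gamma}(1-2\tilde L\gamma\eta)\|\zeta\|^2 .
\]
Insert \eqref{model} and multiply by $2\gamma/\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:sgd}}

In this theorem the coefficient $1-2a$ in \eqref{step} may be negative, so one extra estimate is needed. Since $m(\xi)\le m(\zeta)$, the first inequality in \eqref{model} gives $\|\xi_t-\zeta_t\|\le2\gamma\|e_t\|$. By $2a-1\le a^2$ and the convexity of the square,
\[
(2a-1)\|\zeta_t\|^2\le\big(a\|\xi_t\|+2a\gamma\|e_t\|\big)^2\le a\|\xi_t\|^2+\frac{4a^2\gamma^2}{1-a}\|e_t\|^2 .
\]
Adding this to \eqref{step} and using $1-a+4a^2\le4$, we get
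\[
(1-a)\|\xi_t\|^2\le\frac{2\gamma}\eta\big(F(X_t)-F(X_{t+1})\big)+\frac{4\gamma^2}{1-a}\|e_t\|^2 .
\]
Sum over $t=0,\dots,T$ and take expectations. The stated bound follows from $\E\|e_t\|^2\le\sigma^2/s$, $T+1\le2T$ and \eqref{measure}. The number of IFO calls is $sT$. \qed

\section{Necessary Lemmas for Proving Theorem \ref{thm:spb}}\label{app:error}

We first specify $\kappa$. Let $A(X,u)=P_{\Retr_X(u)}-\Gamma_{X,u}P_X$, a linear map of $\R^{d\times r}$, and note that $A(X,0)=0$. Both $\Retr$ and $A$ are smooth on $\T\M$. Let $\kappa\ge2$ bound their derivatives with respect to $u$ on the compact set $\{(X,u)\in\T\M:\|u\|\le1\}$.

\begin{lemma}\label{lem:transport}
For all $t$ and $i$, $\|D_{t,i}\|\le\kappa(L_H+G)\|\eta\zeta_t\|$. In particular, $\Theta_0$ is admissible.
\end{lemma}

\begin{proof}
Put $u=\eta\zeta_t$. If $\|u\|>1$, then $\|D_{t,i}\|\le2G\le\kappa G\|u\|$. If $\|u\|\le1$, write
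\[
D_{t,i}=P_{X_{t+1}}\big(\nabla f_i(X_{t+1})-\nabla f_i(X_t)\big)+A(X_t,u)\nabla f_i(X_t).
\]
The retraction curve from $X_t$ to $X_{t+1}$ lies in $\U$ and has length at most $\kappa\|u\|$, so the first term has norm at most $\kappa L_H\|u\|$. Since $\|A(X_t,u)\|\le\kappa\|u\|$, the second has norm at most $\kappa G\|u\|$.
\end{proof}

The last lemma bounds the total gradient error by the computed directions.

\begin{lemma}\label{lem:error}
For every admissible $\Theta$, R-ProxSPB satisfies
\begin{equation}\label{error}
\sum_{t=0}^T\E\|e_t\|^2\le(T+1)\delta^2+2\Theta^2\eta^2\sum_{t=0}^T\E\|\zeta_t\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $q\nmid t+1$. Since $\E_iD_{t,i}=g(X_{t+1})-\Gamma_tg(X_t)$, the recursion \eqref{estimator} reads
\[
e_{t+1}=\Gamma_te_t+\Big(\frac1q\sum_{i\in\cS_{t+1}}D_{t,i}-\E_iD_{t,i}\Big).
\]
Condition on $\cS_0,\dots,\cS_t$, which determine $X_t$, $X_{t+1}$, $\zeta_t$ and $e_t$. The first term is then fixed, with norm at most $\|e_t\|$. The second has mean zero and second moment at most $\frac1q\E_i\|D_{t,i}\|^2$. By \eqref{theta},
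\[
\E\|e_{t+1}\|^2\le\E\|e_t\|^2+\frac{2\Theta^2\eta^2}{q}\E\|\zeta_t\|^2 .
\]
Iterating back to the last multiple of $q$ and using \eqref{delta}, we obtain for every $t$
\[
\E\|e_t\|^2\le\delta^2+\frac{2\Theta^2\eta^2}{q}\sum_{j=q\lfloor t/q\rfloor}^{t-1}\E\|\zeta_j\|^2 .
\]
Now sum over $t$. Each index $j$ occurs for fewer than $q$ values of $t$.
\end{proof}

\section{Proof of Theorem \ref{thm:spb}}\label{app:spb}

Since $c_E\ge1$, the rule \eqref{original} gives $2\tilde L\gamma\eta+2\Theta^2\gamma^2\eta^2\le\frac25+\frac4{25}<1$. For $\Theta=\Theta_0\ge1$, which is admissible by Lemma~\ref{lem:transport}, it also gives $\eta\le1$. So it suffices to work under \eqref{range}.

Sum \eqref{step} over $t=0,\dots,T$, take expectations, and insert \eqref{error}:
\[
\sum_{t=0}^T\E\|\xi_t\|^2+\big(1-2\tilde L\gamma\eta-2\Theta^2\gamma^2\eta^2\big)\sum_{t=0}^T\E\|\zeta_t\|^2\le\frac{2\gamma\Delta_0}{\eta}+\gamma^2(T+1)\delta^2 .
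\]
The second term on the left is nonnegative by \eqref{range}. Dropping it and using \eqref{measure} with $T+1\le2T$ proves \eqref{main}.

For the stated $T$ and $s$, each of the two terms on the right of \eqref{main} is at most $\epsilon^2/2$. Hence $\E\|\cG(X_\nu)\|\le\epsilon$. The number of IFO calls is at most
\[
\lceil T/q\rceil s+2qT\le s+T\Big(\frac sq+2q\Big).
\]
In the finite-sum case, $s=n$ and $q=\lceil\sqrt n\,\rceil$, so this is $\cO(n+\sqrt n\,\epsilon^{-2})$. In the online case, $s=\cO(\epsilon^{-2})$ and $q$ is of order $\epsilon^{-1}$, so it is $\cO(\epsilon^{-3})$. \qed

\end{document}
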